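# DISTRIBUTION-FREE ERROR OF THE RANDOM ZERO EMPIRICAL ERROR CLASSIFIER UNDER CONVEX CONSTRAINTS AND A LOG-CONCAVE PRIOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier can be trained by drawing its $d$ weights from a prior density until the learning set is classified without error. We bound the error of this rule for every distribution of the patterns, under three assumptions: the $N$ examples are independent and identically distributed, the prior is log-concave, and the weights that treat a given example correctly form a convex set. Linear classifiers with any number of classes satisfy the last assumption. If training succeeds with probability one, then $EP_N\le 2d/(N+1)$, and $P_N\le(3d+2\ln(1/\eta))/N$ with probability at least $1-\eta$. By contrast, the worst zero empirical error rule can have error close to one for $d=3$ and any $N$. The proof rests on a sharp inequality for the measure gained by deleting one set from an intersection of convex sets. For overlapping classes, a random minimum empirical error rule exceeds the essential infimum $P_\infty$ of the error by $O(\sqrt{P_\infty d/N}+d/N)$ at fixed confidence. None of the bounds involves a margin, the number of classes or $\ln N$.

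**Key words:** expected error, zero empirical error classifier, Gibbs classifier, multiclass classification, convex sets, log-concave measure, learning set size.

**1. Introduction.** Let $x$ be a pattern that belongs to one of several classes, and let $\phi(x,y)\in\mathbf R^d$ be a feature vector of the pattern $x$ and the class $y$. A linear classifier with weights $w\in\mathbf R^d$ chooses the class with the largest discriminant function

$$g_y(x)=w'\phi(x,y).$$

We count ties as errors. The weights that classify an example $z=(x,y)$ correctly then form the convex set

$$K(z)=\{w:\ g_y(x)>g_{\tilde y}(x)\ \text{ for all }\tilde y\ne y\}.\tag{1}$$

For two classes this is a half-space. When the classes are sequences, trees or rankings, it can have an enormous number of faces.

Raudys (1993) considered training by random generation of weights, where a trial is accepted if it makes no error on the learning set. Basalykas (1996) obtained an integral formula and an asymptotic expansion for the expected probability of misclassification (PMC) in the case of two spherical Gaussian classes. In that calculation the weights and the learning set are conditioned on success together. We keep the learning set fixed while the weights are redrawn. The resulting rule is also called the Gibbs classifier; for Gaussian models it has recently been studied by Chen and El Alaoui (2026). Such calculations are meant to show how a typical solution behaves, since the classical bounds describe the worst one. We ask what can be said about a typical solution when nothing is known about the distribution.

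The worst solution is well understood. For two classes its error can be of order $d\ln(N/d)/N$ (see Kontorovich and Larsen, 2026). For many classes there is no nontrivial bound in terms of $d$ and $N$ alone (Daniely and Shalev-Shwartz, 2014). The order $d/N$ is known for specially selected solutions, such as the minimizer of a convex objective (Calafiore and Campi, 2005; Campi and Garatti, 2008) or the maximal margin hyperplane (Bousquet *et al.*, 2020). These are determined by about $d$ examples, whereas the distribution of a random solution can depend on all $N$.

For the random solution with two classes, Haussler *et al.* (1994) obtained the order $d/N$ on average over a target drawn from the prior. The bounds of McAllester (1999) and Herbrich *et al.* (2001) hold for each target. They contain the logarithm of the inverse prior measure of the solution set, which is not bounded in terms of $d$ and $N$.

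For overlapping classes the optimal order of the excess error is $\sqrt{P_\infty d/N}+d/N$. With two classes and VC dimension $d$ it is attained by the rule of Mathiasen *et al.* (2026), which generally lies outside the given family. Empirical error minimization can lose a logarithmic factor (Hanneke *et al.*, 2024). For convex constraints, the bound of Campi and Garatti (2011) on solutions with discarded examples also carries such a factor.

Our aim is to show that the random rule has the optimal order in both cases, for arbitrary convex sets $K(z)$ and every log-concave prior. The main step is the geometric inequality of Theorem 1. For half-spaces it reduces to a one-dimensional estimate. A general convex set has no distinguished direction, and deleting all its faces at once can gain much more measure than the sum of the gains from deleting single faces. We therefore cut the space into convex cells so that, in every cell, the set is a half-space and occupies the same fraction of the measure.

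**2. Main assumptions.** Throughout the paper we assume the following:

– the examples $z,z_1,z_2,\ldots$ are independent and have the same, arbitrary, distribution;

– each example determines a convex set $K(z)\subset\mathbf R^d$, $d\ge1$, and the loss $\ell(w,z)=\mathbf 1\{w\notin K(z)\}$ is jointly measurable;

– the prior $\mu$ is a probability measure with a log-concave density $\rho$, for instance Gaussian or uniform on a convex body.

The sets need not have the form (1). For $I\subset[N]=\{1,\ldots,N\}$ put

$$P(w)=E\,\ell(w,z),\qquad k_I(w)=\sum_{i\in I}\ell(w,z_i),\qquad V_I=\bigcap_{i\in I}K(z_i),$$

with $V_\emptyset=\mathbf R^d$ and $k(w)=k_{[N]}(w)$. Let $Q_I=\mu(\cdot\,|V_I)$ if $\mu(V_I)>0$, and let $Q_I$ be the zero measure otherwise.

Let $k_*$ be the least value that $k(w)$ takes on a set of positive prior measure. Weights are drawn from $\mu$ until $k(w)=k_*$. The accepted vector is denoted by $W$, and $P_N=P(W)$ is its conditional PMC. Training is *successful* on the event

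$$S=\{k_*=0\}=\{\mu(V_{[N]})>0\}.$$

On $S$ the vector $W$ has distribution $Q_{[N]}$. Probabilities and expectations refer to both the learning set and $W$, and $E(\xi;S)$ means $E(\xi\mathbf 1_S)$.

We write $P_\infty$ for the essential infimum of $P(w)$ with respect to $\mu$. Suppose that $\rho>0$ everywhere and the sets $K(z)$ are open, as in (1) with finitely many classes. Then $k(w)$ and, by Fatou's lemma, $P(w)$ are upper semicontinuous. Hence $k_*$ and $P_\infty$ are the ordinary minimum and infimum. If in addition $P(w)=0$ for some $w$, then $\Pr(S)=1$.

We use the following facts about log-concave probability densities (Prékopa, 1973; Lovász and Vempala, 2007). They are bounded and have exponentially decreasing tails and finite entropy. Their marginals and their restrictions to convex sets are log-concave. In dimension one the distribution function is log-concave. Finally, a half-space whose boundary passes through the barycentre has probability at least $1/e$ (Grünbaum's inequality).

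**3. Representation of the expected error.** For convex sets $K_1,\ldots,K_n$ denote

$$V=\bigcap_{j=1}^nK_j,\qquad V^{(i)}=\bigcap_{j\ne i}K_j,\qquad \varepsilon_i=1-\frac{\mu(V)}{\mu(V^{(i)})},\tag{2}$$

where $\varepsilon_i=0$ if $\mu(V^{(i)})=0$. Take $n=N+1$ and $K_i=K(z_i)$. Using $z_{N+1}$ as a test example gives

$$E(P_N;S)=E\int\ell(w,z_{N+1})\,Q_{[N]}(dw)=E\varepsilon_{N+1}.$$

Since the examples are exchangeable, we obtain the leave-one-out representation

$$E(P_N;S)=\frac1{N+1}\,E\sum_{i=1}^{N+1}\varepsilon_i.\tag{3}$$

We shall bound the sum in (3) for every family of convex sets.

The case $\mu(V)=0$ is simple. Let $\Omega$ be the interior of $\{\rho>0\}$. A subfamily has an intersection of positive measure exactly when the corresponding open convex sets $\Omega\cap\operatorname{int}K_i$ have a common point. By Helly's theorem, some subfamily of at most $d+1$ sets has an intersection of measure zero. For every $i$ outside this subfamily, $\mu(V^{(i)})=0$. Thus

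$$\mu(V)=0\quad\Longrightarrow\quad\#\{i:\varepsilon_i>0\}\le d+1\le2d.\tag{4}$$

**4. Bound for the expected error.** Let us define

$$\psi(\varepsilon)=\int_0^1\frac{\varepsilon u\,du}{1-u+\varepsilon u}=\frac{\varepsilon\,(\ln(1/\varepsilon)-1+\varepsilon)}{(1-\varepsilon)^2},\qquad0<\varepsilon<1.$$

The integral shows that $\psi$ is increasing, that $\psi(\varepsilon)\ge\varepsilon/2$, and that $\psi$ extends continuously with $\psi(0)=0$, $\psi(1)=1/2$.

**Lemma 1.** *Let a real random variable $Y$ have a log-concave density $g$, and let $\varepsilon=\Pr(Y<0)\in(0,1)$. Put $f=g(0)/(1-\varepsilon)$ and $h=E(Y\,|\,Y\ge0)$. Then $fh\ge\psi(\varepsilon)$.*

*Proof.* Zero is interior to the support, so $g$ is positive and continuous there. The logarithm of the distribution function $F$ lies below its tangent at zero. Hence $F(y)\le\varepsilon e^{ay}$, where $a=g(0)/\varepsilon$, and

$$(1-\varepsilon)h=\int_0^\infty(1-F(y))\,dy\ge\int_0^{a^{-1}\ln(1/\varepsilon)}(1-\varepsilon e^{ay})\,dy=\frac{\ln(1/\varepsilon)-1+\varepsilon}{a}.$$

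Multiply by $g(0)/(1-\varepsilon)^2$. ∎

The next lemma reduces a polyhedron to half-spaces. Convex partitions that preserve a ratio of measures are the idea behind localization (Lovász and Simonovits, 1993). Cells with prescribed measures were obtained from a concave maximization problem by Aurenhammer *et al.* (1998), and a logarithmic functional of a related kind was used by Oliker (2007). Here we balance the inside of the polyhedron against its outside, and all the cells come from one concave function that vanishes on its boundary.

**Lemma 2.** *Let $\nu$ be a probability measure with a log-concave density. Let $s_1,\ldots,s_r$ be nonconstant affine functions with distinct zero hyperplanes, and let $K=\{s_1\ge0,\ldots,s_r\ge0\}$. Suppose that $\nu(K)>0$ and $\nu(s_j<0)>0$ for every $j$. Then there are $\lambda_1,\ldots,\lambda_r>0$ such that, for*

$$G=\min_j\lambda_js_j,\qquad C_j=\{w:\ G(w)=\lambda_js_j(w)\},$$

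*we have*

$$\nu(C_j\,|\,K)=\nu(C_j\,|\,K^c),\qquad j=1,\ldots,r.\tag{5}$$

*Proof.* For $\theta\in\mathbf R^r$ let $G_\theta=\min_je^{\theta_j}s_j$ and

$$\Gamma(\theta)=E_\nu(\ln|G_\theta|\ \big|\ K)-E_\nu(\ln|G_\theta|\ \big|\ K^c).$$

Outside the zero hyperplanes,

$$\ln|G_\theta|=\begin{cases}\min_j\,(\theta_j+\ln|s_j|)&\text{on }K,\\ \max_{j:\,s_j<0}\,(\theta_j+\ln|s_j|)&\text{on }K^c.\end{cases}\tag{6}$$

Under $\nu$ each $s_j$ has a bounded density with exponential tails. Therefore $\Lambda=\max_j\big|\ln|s_j|\big|$ is integrable. By (6), $\Gamma$ is finite and Lipschitz, and it does not change when the same number is added to all $\theta_j$.

Normalize $\theta$ by $\min_j\theta_j=0$. Then $\ln|G_\theta|\le\Lambda$ on $K$. On $K^c$ we have $\ln|G_\theta|\ge\theta_j\mathbf 1\{s_j<0\}-\Lambda$ for every $j$. Consequently

$$\Gamma(\theta)\le\text{const}-\max_j\ \theta_j\,\nu(s_j<0\,|\,K^c).$$

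The right side tends to $-\infty$ as $\max_j\theta_j\to\infty$. So $\Gamma$ attains its maximum over $\mathbf R^r$ at some $\theta$. Put $\lambda_j=e^{\theta_j}$.

The affine functions $\lambda_js_j$ are pairwise different, so ties between them have measure zero. For almost every $w$, the function (6) is therefore differentiable at this $\theta$, and its derivative in $\theta_j$ equals $\mathbf 1_{C_j}(w)$. The difference quotients are bounded by one. Dominated convergence gives

$$0=\partial\Gamma/\partial\theta_j=\nu(C_j\,|\,K)-\nu(C_j\,|\,K^c).\qquad∎$$

**Lemma 3.** *In Lemma 2 multiply all $\lambda_j$ by a common factor so that $E_\nu(G\,|\,K)=1$. Then*

$$\lim_{t\downarrow0}\frac{\nu(G<t\,|\,K)}t\ge\psi(\nu(K^c)).\tag{7}$$

*Proof.* Put $\varepsilon=\nu(K^c)$, and let $p_j$ be the common value in (5). Then $\nu(C_j)=p_j$ and $\nu(K^c\cap C_j)=\varepsilon p_j$. We omit the cells with $p_j=0$.

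The cell $C_j$ is convex, and $G$ is a nonconstant affine function on it. Under $\nu(\cdot\,|C_j)$ the variable $G$ thus has a log-concave density, and it is negative with probability $\varepsilon$. Let $f_j,h_j$ be the quantities of Lemma 1 for this density.

The law of $G$ given $K$ is the mixture, with weights $p_j$, of its laws given $K\cap C_j$. Hence $\sum p_jh_j=1$, and the limit in (7) is $\sum p_jf_j$. By the Cauchy–Schwarz inequality and Lemma 1,

$$\sum_jp_jf_j=\Big(\sum_jp_jf_j\Big)\Big(\sum_jp_jh_j\Big)\ge\Big(\sum_jp_j\sqrt{f_jh_j}\Big)^2\ge\psi(\varepsilon).\qquad∎$$

**Theorem 1.** *Let $\mu$ be a probability measure on $\mathbf R^d$ with a log-concave density, and let $K_1,\ldots,K_n$ be convex sets with $\mu(V)>0$. Then, in the notation (2),*

$$\sum_{i=1}^n\psi(\varepsilon_i)\le d,\qquad\text{and hence}\qquad\sum_{i=1}^n\Big(1-\frac{\mu(V)}{\mu(V^{(i)})}\Big)\le2d.\tag{8}$$

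*Neither constant can be lowered in any dimension.*

*Proof.* We may replace the sets by their closures and omit those equal to $\mathbf R^d$. A closed convex set is the intersection of a decreasing sequence of polyhedra. Small shifts of the bounding hyperplanes change the measures arbitrarily little, and the $\varepsilon_i$ depend continuously on these measures. It therefore suffices to treat polyhedra for which all the bounding hyperplanes, over all $i$, are distinct.

Let $m\in V$ be the barycentre of $Q=\mu(\cdot\,|V)$. For $0<t<1$ consider

$$V(t)=(1-t)V+tm\subset V.$$

By a change of variables, log-concavity of $\rho$ and Jensen's inequality,

$$Q(V(t))\ge(1-t)^d\,E_Q\Big(\frac{\rho(m)}{\rho(w)}\Big)^t\ge(1-t)^d\exp\big(t(\ln\rho(m)-E_Q\ln\rho)\big)\ge(1-t)^d.\tag{9}$$

Now fix $i$ with $\varepsilon_i>0$ and take $\nu=\mu(\cdot\,|V^{(i)})$. From the description of $K_i$ remove the inequalities that are violated with $\nu$-probability zero. The resulting polyhedron $K\supset K_i$ satisfies $\nu(\cdot\,|K)=Q$ and $\nu(K^c)=\varepsilon_i$. Lemmas 2 and 3 give a concave function $G_i$, nonnegative on $V$, with $E_QG_i=1$. For the set $D_i(t)=V\cap\{G_i<t\}$ they give

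$$Q(D_i(t))\ge t\psi(\varepsilon_i)-o(t).$$

By Jensen's inequality $G_i(m)\ge1$. For $w\in V$ it follows that

$$G_i((1-t)w+tm)\ge(1-t)G_i(w)+tG_i(m)\ge t.$$

Thus $D_i(t)$ does not meet $V(t)$.

The set $D_i(t)$ is covered by finitely many slabs of width $O(t)$ along the hyperplanes of $K_i$. Slabs along two distinct parallel hyperplanes are disjoint for small $t$. Slabs along two nonparallel hyperplanes meet in measure $O(t^2)$, because the two-dimensional marginals of $Q$ have bounded densities. Hence $Q(D_i(t)\cap D_l(t))=O(t^2)$ for $i\ne l$. Together with (9) this yields

$$1-(1-t)^d\ge Q\Big(\bigcup_iD_i(t)\Big)\ge t\sum_i\psi(\varepsilon_i)-o(t).$$

Dividing by $t$ and letting $t\to0$ proves (8).

For sharpness, let $\mu$ be Gaussian and take the $2d$ half-spaces that define the cube $[-a,a]^d$. As $a\to0$, every $\varepsilon_i$ tends to one. ∎

The number $2d$ and the cube also appear in the volume Helly theorem of Bárány *et al.* (1982). The closest relative of Lemma 3 known to us is the result of Böröczky and Henk (2016) that an open hemisphere carries at least the fraction $1/(2d)$ of the cone-volume measure of a centred convex body. It corresponds to the limit $\varepsilon\to1$.

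**Theorem 2.** *Under the assumptions of Section 2,*

$$E(P_N;S)\le\frac{2d}{N+1}.\tag{10}$$

*In particular, $EP_N\le2d/(N+1)$ if $\Pr(S)=1$. The barycentre $m_N$ of $Q_{[N]}$ (the Bayes point) satisfies*

$$E(P(m_N);S)\le\frac{(e-1)^2d}{N+1}<\frac{3d}{N+1}.$$

*Proof.* Inequality (10) follows from (3), (4) and (8).

Suppose that $\mu(V^{(i)})>0$ and the barycentre of $\mu(\cdot\,|V^{(i)})$ lies outside $K_i$. Then $K_i$ lies on one side of a hyperplane through this barycentre, and Grünbaum's inequality gives $\varepsilon_i\ge1/e$. Since $\psi(1/e)=(e-1)^{-2}$, relations (4) and (8) show that at most $(e-1)^2d$ indices have this property. Exchangeability, as in (3), completes the proof. ∎

**5. Distribution of the conditional error.** We compare the rule trained on the whole learning set with rules trained on random parts of it. Such thinning goes back to Clarkson and Shor (1989). Related deletion arguments are used for scenario decisions in *Foundations and Limits* (2026).

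A *$t$-thinning* of an index set keeps each index independently with probability $t$. For a fixed learning set, let $R_{I,t}$ be the average of $Q_T$ over the $t$-thinnings $T$ of $I$. Its total mass is at most one, and equals one if $\mu(V_I)>0$.

**Lemma 4.** *For $0<t\le q\le1$ with $t<1$, and with the convention $0^0=1$,*

$$R_{I,q}(dw)\le\Big(\frac qt\Big)^{2d}\Big(\frac{1-q}{1-t}\Big)^{k_I(w)}R_{I,t}(dw).\tag{11}$$

*Proof.* Put $I(w)=\{i\in I:w\in K(z_i)\}$. There are finitely many sets $V_T$, so $\mu(V_{I(w)})>0$ for $\mu$-almost every $w$. At such a point the density of $R_{I,t}$ with respect to $\mu$ is $(1-t)^{k_I(w)}a(t)$. Here $a(t)=E_T[1/\mu(V_T)]$, and $T$ is a $t$-thinning of $I(w)$. Differentiating this polynomial and applying (8), we obtain

$$t\,a'(t)=E_T\sum_{i\in T}\Big(\frac1{\mu(V_T)}-\frac1{\mu(V_{T\setminus\{i\}})}\Big)\le2d\,a(t).$$

Hence $a(q)\le(q/t)^{2d}a(t)$, which gives (11). ∎

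**Theorem 3.** *Under the assumptions of Section 2, for $2d/N<\varepsilon<1$,*

$$\Pr(S,\ P_N\ge\varepsilon)\le\Big(\frac{N\varepsilon}{2d}\Big)^{2d}\Big(\frac{1-\varepsilon}{1-2d/N}\Big)^{N-2d}.\tag{12}$$

*For all $N\ge1$ and $0<\eta<1$,*

$$\Pr\Big(S,\ P_N>\frac{4d\ln2+2\ln(1/\eta)}N\Big)\le\eta.\tag{13}$$

*Proof.* Lemma 4 with $q=1$ gives

$$Q_{[N]}(dw)\le t^{-2d}\,\mathbf 1\{k(w)=0\}\,R_{[N],t}(dw).$$

For fixed $T$, a vector drawn from $Q_T$ is independent of the examples outside $T$. If its PMC is at least $\varepsilon$, it classifies all of them correctly with probability at most $(1-\varepsilon)^{N-|T|}$. Averaging over $T$ gives, for $0<t<1$ and $0<\varepsilon\le1$,

$$\Pr(S,\ P_N\ge\varepsilon)\le t^{-2d}(1-\varepsilon+t\varepsilon)^N.$$

The choice $t=2d(1-\varepsilon)/(\varepsilon(N-2d))$ yields (12). The choice $t=1/2$ yields the bound $4^de^{-N\varepsilon/2}$, and hence (13). ∎

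**6. Overlapping classes.** We no longer require training to be successful. Uniform convergence of empirical errors is not available in terms of $d$ (see Example 1). We use instead a chaining argument whose links are rules trained on thinned learning sets.

**Theorem 4.** *There is an absolute constant $C$ such that, under the assumptions of Section 2, for all $N\ge1$ and $0<\eta<1$, with probability at least $1-\eta$,*

$$P_N\le P_\infty+C\left(\sqrt{\frac{P_\infty\,(d+\ln(1/\eta))}N}+\frac{d+\ln(1/\eta)}N\right).\tag{14}$$

*Proof.* Put

$$A=2d+\ln(8/\eta),\qquad\bar k=NP_\infty+\sqrt{2NP_\infty A}+4A.$$

Independently of the learning set, draw $w^*$ from $\mu$ conditioned on $\{P(w)\le P_\infty+A/N\}$. Almost surely $k_*\le k(w^*)$. By Bernstein's inequality, a binomial variable with mean at most $b$ exceeds $b+\sqrt{2bA}+A$ with probability at most $e^{-A}$. Taking $b=NP_\infty+A$, we get

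$$\Pr(k_*>\bar k)\le e^{-A}.\tag{15}$$

Let $L$ be the least integer with $2^LA\ge\bar k$, and put $t=2^{-L}$, $B=2^LA$. Then $L\ge2$, $tB=A$ and $\bar k\le B<2\bar k$. All exceptional events for the vectors $W_j$ below are intersected with $\{k_*\le\bar k\}$.

*Step 1: the chain.* Let $I$ be the set of examples that $W$ classifies correctly. Almost surely $\mu(V_I)>0$. A point of $V_I$ with a different set of errors makes fewer than $k_*$ errors, and such points form a null set. So, given the learning set and $I$, the vector $W$ has law $Q_I=R_{I,1}$.

Put $q_j=2^jt$ and $W_L=W$. Given the learning set and $I$, draw $W_j$ from $R_{I,q_j}$ for $0\le j<L$, independently of each other and of $W$. Let $W_{-1}$ be a fictitious rule whose loss is identically zero.

Write $R=R_{[N],t}$. A $t$-thinning of $[N]$ lies in $I$ with probability $(1-t)^{k_*}\ge e^{-2tB}=e^{-2A}$. By Lemma 4,

$$R_{I,q_j}\le2^{2dj}R_{I,t}\le e^{(j+2)A}R,\qquad0\le j\le L.\tag{16}$$

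Consider a *reference experiment*. We draw the learning set, two independent $t$-thinnings $T,T'$ of $[N]$, and then independent vectors $w$ from $Q_T$ and $v$ from $Q_{T'}$. If a required measure is zero, the outcome is counted in no event. By (16):

– an event concerning the learning set and $W_j$ has probability at most $e^{(j+2)A}$ times its reference probability for $w$;

– an event concerning the learning set and $(W_j,W_{j-1})$ has probability at most $e^{(2j+3)A}$ times its reference probability for $(w,v)$.

For $j=0$ we take $T'=\emptyset$ and let $v$ be the fictitious rule.

*Step 2: the links are short.* For $j<L$ apply Lemma 4 with the parameters $q_j$ and $q_j/2$. Since $(1-q/2)/(1-q)\ge e^{q/2}$, we obtain

$$\int e^{q_jk_I(w)/2}\,R_{I,q_j}(dw)\le2^{2d}\le e^A.$$

Hence, except with probability $e^{-(j+1)A}$,

$$k_I(W_j)\le r_j:=2(j+2)2^{-j}B.\tag{17}$$

For $j=L$ this is trivial.

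Let $H(w,v)$ be the number of learning examples on which the losses of $w$ and $v$ differ. Almost surely $k(W_j)\ge k_*$. Thus the number of errors of $W$ that $W_j$ corrects is at most the number $k_I(W_j)$ of its new errors. Under (17), therefore, $H(W_j,W)\le2r_j$. The numbers $r_j$ decrease from $r_0=4B$. If (17) holds for all $j$, then

$$k(W_j)\le5B,\qquad H(W_j,W_{j-1})\le16(j+1)2^{-j}B,\qquad0\le j\le L.\tag{18}$$

For $j=0$ the second inequality follows from the first.

*Step 3: a rough bound.* Put $\beta=\min(1,15B/N)$. The event $\{k(w)\le5B,\ NP(w)>15B\}$ is empty if $\beta=1$. Otherwise we apply Markov's inequality to $e^{-k(w)}$ and use the independence of the examples outside $T$. Since $t\le1/4$, the reference probability of the event is at most

$$e^{5B}E\big(1-(1-e^{-1})\beta\big)^{N-|T|}\le\exp\big(5B-15(1-t)(1-e^{-1})B\big)\le e^{-2B}.$$

Also $(2j+3)A\le2B$ for $j\le L$. By Step 1,

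$$\Pr\big(k_*\le\bar k,\ k(W_j)\le5B,\ NP(W_j)>15B\big)\le e^{-(j+1)A}.\tag{19}$$

*Step 4: one link.* Put $\Delta(w)=NP(w)-k(w)$. Let $0<\lambda\le1/2$ and $u>0$. We claim that the event

$$NP(w)\le15B,\quad k(v)\le5B,\quad\Delta(w)-\Delta(v)>\lambda H(w,v)+\frac u\lambda+70A+3u\tag{20}$$

has reference probability at most $4e^{-u}$.

Write $\xi_i=\ell(w,z_i)-\ell(v,z_i)$ and $\bar\xi=P(w)-P(v)$. Then $\Delta(w)-\Delta(v)=\sum_i(\bar\xi-\xi_i)$ and $H(w,v)=\sum_i\xi_i^2$. Condition on $T,T',w,v$ and on the examples in $U=T\cup T'$. The other examples remain independent with their original law. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$,

$$E\exp\big(\lambda(\bar\xi-\xi_i)-\lambda^2\xi_i^2\big)\le e^{\lambda\bar\xi}(1-\lambda\bar\xi)\le1,\qquad i\notin U.$$

So the sum over $i\notin U$ is at most $\lambda H(w,v)+u/\lambda$, except with probability $e^{-u}$.

The rule $v$ makes no error on $T'$. If $NP(w)\le15B$, the sum over $U$ is therefore at most

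$$\beta|T|+\beta|T'|+k_T(v).$$

Use $1+t(e^y-1)\le e^{2ty}$ for $0\le y\le1$. It gives $Ee^{\beta|T|}\le e^{30A}$, and the same for $T'$. The set $T$ is independent of the learning set and of $v$. Conditionally on these, $Ee^{k_T(v)}\le e^{10A}$ whenever $k(v)\le5B$. By Markov's inequality, each of the three terms exceeds its bound $30A+u$, $30A+u$, $10A+u$ with probability at most $e^{-u}$. This proves the claim.

*Step 5: summation.* For the pair $(W_j,W_{j-1})$ take

$$u=4(j+1)A,\qquad\lambda=\tfrac12\,2^{(j-L)/2}.$$

By Step 1, the event (20) for this pair has probability at most $4e^{-(j+1)A}$. Together with (15), (17) and (19), all exceptional events have total probability at most

$$e^{-A}+6\sum_{j\ge0}e^{-(j+1)A}\le8e^{-A}\le\eta.$$

Outside them we use (18), the identity $\sqrt{AB}=2^{L/2}A=2^{-L/2}B$, and the inequality $A\le2^{-j/2}\sqrt{AB}$. They give

$$\Delta(W_j)-\Delta(W_{j-1})\le(8+8+70+12)(j+1)2^{-j/2}\sqrt{AB}.$$

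Now $\Delta(W_{-1})=0$ and $\sum_{j\ge0}(j+1)2^{-j/2}<12$. Hence

$$NP_N=k_*+\Delta(W)\le\bar k+1200\sqrt{2A\bar k}.$$

Since $\bar k\le2NP_\infty+5A$, this proves (14). ∎

For $d\ge2$ our assumptions include two-class linear rules of VC dimension $d$. The classical lower bounds (Ehrenfeucht *et al.*, 1989; Devroye *et al.*, 1996, Ch. 14) therefore apply. Over this family of problems no learning method improves the orders in (10), (13) and (14), as long as $\eta$ and $(d+\ln(1/\eta))/N$ are small and $P_\infty$ stays away from $1/2$.

**7. Examples and numerical results.** We first compare the random rule with the worst zero empirical error rule. The construction follows the idea of Daniely and Shalev-Shwartz (2014).

*Example 1.* Let $0<\alpha<1$, and let the classes be $0,1,\ldots,M$. A pattern $x\in\{0,1\}^M$ has independent coordinates, each equal to one with probability $1-\alpha$. Its true class is always $0$. Take distinct unit vectors $v_1,\ldots,v_M\in\mathbf R^2$, weights $w=(a,\mathbf A)\in\mathbf R^3$, and

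$$g_0(x)=a,\qquad g_j(x)=x_j\mathbf A'v_j,\quad j=1,\ldots,M.$$

The rule $(1,\mathbf 0)$ never errs. Choose $a\in(0,1)$ larger than all $v_j'v_l$ with $j\ne l$. The rule $(a,v_j)$ errs exactly when $x_j=1$, so its PMC is $1-\alpha$. With probability $1-(1-\alpha^N)^M$ at least one of these rules has zero empirical error. For fixed $N$ and $\alpha$ this probability tends to one as $M\to\infty$. Nevertheless, with a Gaussian prior Theorem 2 gives $EP_N\le6/(N+1)$ for every $M$.

The example also shows that some condition on the prior is necessary. A positive density with almost all its mass spread evenly over small neighbourhoods of the points $(a,v_j)$ would select a bad rule.

*Example 2.* Let $\mu$ be uniform on $[-1,1]^d$. Let $z=(j,\sigma,u)$ be uniform on $\{1,\ldots,d\}\times\{-1,1\}\times(0,1)$, and let $K(z)=\{w:\sigma w_j\le u^b\}$ with $b>0$. On the cube,

$$P(w)=\frac1{2d}\sum_{j=1}^d|w_j|^{1/b}.$$

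Let $u_j^\pm$ be the smallest $u$ among the examples of type $(j,\pm1)$, or $1$ if there are none. Then $\Pr(S)=1$, and the $j$th coordinate of $W$ is uniform on $[-(u_j^-)^b,(u_j^+)^b]$. As $b\to\infty$, its absolute value raised to the power $1/b$ tends in probability to $\max(u_j^+,u_j^-)$. For $0<u<1$ this maximum exceeds $u$ with probability $2(1-u/(2d))^N-(1-u/d)^N$. Integration gives

$$\lim_{b\to\infty}EP_N=\frac d{N+1}\left[\frac32-2\Big(1-\frac1{2d}\Big)^{N+1}+\frac12\Big(1-\frac1d\Big)^{N+1}\right].\tag{21}$$

Over all problems of Section 2 with $\Pr(S)=1$, the supremum of $EP_N$ thus lies between (21) and (10). Rounded values are given in Table 1.

**Table 1.** Error of the random zero empirical error rule in the least favourable problem, $d=10$

| $N$ | 50 | 100 | 200 | 500 | 1000 |
|---|---|---|---|---|---|
| Lower bound (21) for $\sup EP_N$ | 0.266 | 0.147 | 0.075 | 0.030 | 0.015 |
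| Upper bound (10) for $EP_N$ | 0.392 | 0.198 | 0.100 | 0.040 | 0.020 |
| Bound (13) for $P_N$, $\eta=0.05$ | 0.674 | 0.337 | 0.169 | 0.067 | 0.034 |

We draw two conclusions.

1. With convex sets $K(z)$ and a log-concave prior, a random choice among the minimum empirical error rules already attains the optimal worst-case order. The number of weights is the only measure of complexity needed, even where the worst such rule does not learn at all.
2. The constant in the geometric inequality (8) is exact. The best constant in (10) lies between $3/2$ and $2$, and we have not determined it. The constant obtained in (14) is large, so that bound describes only the order of the error.
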